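\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{palatino}

\newcommand{\ptime}{\textsc{PTime}}
\newcommand{\np}{\textsc{NP}}
\newcommand{\pspace}{\textsc{PSpace}}
\newcommand{\exptime}{\textsc{ExpTime}}
\newcommand{\expspace}{\textsc{ExpSpace}}
\newcommand{\dexptime}{2\textsc{ExpTime}}
\newcommand{\mcaret}{Multi-\texttt{CaRet}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\Ops}{\mathsf{Op}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\down}[1]{#1{\downarrow}}
\newcommand{\REACH}{\mathrm{REACH}}
\newcommand{\MC}{\mathrm{MC}}

\title{A Complexity Classification of Model-Checking Multi-Pushdown Systems with Arbitrary Push/Pop Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A common way to bound the runs of a multi-pushdown system is to allow at most $k$ phases and to limit the stacks that each phase may push and pop. We classify all notions of this kind. A \emph{phase scheme} is a finite directed graph whose vertices are labelled by sets of permitted stack operations. For every fixed scheme, hence a fixed number of stacks, and with $k$ given in unary as an input, we prove that reachability is in \ptime, or complete for one of \np, \pspace, \exptime, \expspace\ and \dexptime, or undecidable. Model-checking for LTL and for \mcaret\ is complete for one of the last four classes, or undecidable. Every case occurs, and the case is read off a finite graph computed from the scheme. Context-boundedness and phase-boundedness are two instances. Other instances let a phase pop two stacks while pushing two others, and model-checking for some of them is still in \exptime.
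\end{abstract}

\section{Introduction}

\paragraph{Bounded multi-pushdown systems.}
A finite control with several stacks models recursive threads that share a finite memory. Two stacks already make reachability undecidable, so verification is restricted to a subclass of runs. Two of the best-known subclasses have the same form: a run is cut into at most $k$ intervals, and only some stack operations are permitted in each. A \emph{context} uses a single stack~\cite{QR05}. A \emph{phase}, in the sense of~\cite{LMP07}, pops a single stack and may push all of them.

\paragraph{The price of a bound.}
The two notions look alike, but their costs differ greatly. With $k$ in unary, reachability is \np-complete for contexts~\cite{QR05,LTKR08} and \dexptime-complete for phases~\cite{LMP07,LMP08a}. Bansal and Demri~\cite{BD12} study the linear-time logic \mcaret, with $k$ as an input. They give one reduction to repeated reachability that serves several boundedness notions. From it they derive that model-checking is \exptime-complete for contexts and in \dexptime\ for phases.

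\paragraph{Motivations.}
The reduction in~\cite{BD12} is uniform, but the analysis that follows needs a separate theorem for each notion. Someone who has to choose a bound would like to know more. Which operations can share a phase without losing decidability? Which feature of phases causes the second exponential? How far can contexts be relaxed while model-checking stays in \exptime? We answer these questions for all notions defined by the operations permitted in a phase and by a finite-state rule on the succession of phases.

\paragraph{Content.}
We call such a notion a \emph{phase scheme}. Its \emph{flow graph} describes how a word can be passed from stack to stack. A word can be passed backward in time as well as forward, since a system may guess it early and check it later. For a fixed scheme, and with $k$ in unary, Theorem~\ref{thm:main} gives the following picture.
\begin{itemize}
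\item Reachability and model-checking are undecidable exactly when some closed walk of the flow graph goes \textbf{both forward and backward} in time. In the remaining items there is no such walk.
\item If a word can be \textbf{split in two} and both parts can return to the place of the split, both problems are \expspace-hard. They are \dexptime-complete if a recursive phase can supply that word, and \expspace-complete otherwise.
\item If the flow graph has \textbf{cycles but no such splitting}, reachability is \exptime-complete if a recursive phase can supply a word to a cycle, and \pspace-complete otherwise.
\item If there is \textbf{no cycle}, reachability is \np-complete or in \ptime.
\item In the last two items, model-checking is \exptime-complete if some phase may both push and pop the same stack, and \pspace-complete otherwise.
\end{itemize}
For example, one may let each context also push onto one other stack. Model-checking then remains in \exptime, for every fixed number of stacks. Ordinary phases need a third stack to reach \dexptime, and they drop to \expspace\ when a phase may not push the stack that it pops.

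The main work lies in the upper bounds. In every decidable case we show that the matched pushes and pops of a run can be oriented, some with time and some against it, so that the run becomes a forest. We then bound the number of intervals of the run occupied by a subtree in terms of walks in the flow graph. This one construction gives all six upper bounds.

\paragraph{Comparison with earlier works.}
Bounded tree-width~\cite{MP11} and bounded split-width~\cite{CGK12} explain the decidability of the standard notions. They leave open which notions have bounded width and how the width grows with $k$. Our decompositions are a variant of those in~\cite{CGK12}, and evaluating them bottom-up is standard. The contribution is their construction for an arbitrary decidable scheme, with bounds precise enough to match the hardness results.

Atig, Kumar and Saivasan~\cite{AKS13} lower the complexity of ordered multi-pushdown systems~\cite{ABH08} to \exptime\ by permitting pushes only on the current stack and its neighbours. Our upper bound for ordinary phases on two stacks is close to that result. Decidable architectures of pushdown processes with queues are characterized in~\cite{LMP08b,HLMS12}. In particular, the confluent topologies of~\cite{HLMS12} connect two recursive processes by a path, which resembles one of the obstructions met below. In~\cite{MMZ18} the notion of context is fixed and the storage varies, whereas we fix the storage and vary the notion of phase. An analogous role for cycles is known for grid classes of permutations~\cite{MV03}. We know of no earlier complexity classification of phase notions.

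Two further ideas are borrowed. We choose the orientation by the rule used for 2-SAT in~\cite{APT79}. Bringing distant tape cells together by repeatedly splitting a word comes from the lower bounds in~\cite{LMP08a,ABH08}. Note finally that stack ordering~\cite{ABH08} and scope-boundedness~\cite{LN11} do not bound the number of phases, and our classification does not cover them.

\section{Preliminaries}

We write $[N]$ for $\{1,\dots,N\}$ and $w^R$ for the mirror image of a word $w$. Hardness refers to polynomial-time reductions. A \emph{component} of a directed graph is a strongly connected component, and every vertex reaches itself.

\subsection{Multi-Pushdown Systems}

We use the model of~\cite{BD12}. A \emph{multi-pushdown system} $P$ has finitely many global states, $N$ stacks, and a finite stack alphabet with a bottom letter $\bot$ that is never pushed, popped or changed. A transition reads the global state and the top letter of one stack, and changes the global state. It also pushes a letter on that stack, pops it, or is \emph{internal} and may rewrite its top letter. Runs start with empty stacks. A finite run is \emph{closed} if it also ends with empty stacks.

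A system is \emph{plain} if pushes and internal transitions neither test nor rewrite the top letter. A plain system is thus a finite graph whose edges push a given letter on a given stack, pop a given letter from a given stack, or do nothing.

The set of \emph{operations} is $\Ops=\{i^+,i^- : i\in[N]\}$, where $i^+$ is a push and $i^-$ a pop on stack $i$. We put $\overline{i^+}=i^-$ and $\overline{i^-}=i^+$. The \emph{trace} of a run is its sequence of operations, without the internal steps.

A word $u\in\Ops^*$ is \emph{balanced} if its pushes can be paired bijectively with its pops so that each push is paired with a later pop of the same stack. There is then exactly one such pairing in which no two pairs $(a,b)$ and $(a',b')$ of the same stack \emph{cross}, that is, satisfy $a<a'<b<b'$. It is the last-in first-out matching. We write $\mu(a)$ for the partner of position $a$ in it.

\subsection{Phase Schemes}

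\begin{definition}
A \emph{phase scheme} $\Sch$ over $N$ stacks is a finite nonempty directed graph with a set $M_v\subseteq\Ops$ for each vertex $v$. Vertices are called \emph{types}, and $M_v$ is the \emph{mode} of $v$. A trace is \emph{$k$-bounded} if it can be written $u_1\cdots u_l$ with $l\le k$ so that, for some walk $v_1,\dots,v_l$ of $\Sch$, each $u_p$ uses only operations from $M_{v_p}$. The factors $u_p$ are the \emph{phases}. They may be empty, and $u_l$ may be infinite. A run is $k$-bounded if its trace is.
\end{definition}

Internal steps are unrestricted. Conventions that also tie them to the current phase can be enforced by the finite control.

Let $|\Sch|$ be the number of types, and write $v\preceq v'$ if $v$ reaches $v'$. Since phases may be empty,
\begin{equation}\label{eq:pad}
\text{if } v_1\preceq\dots\preceq v_r, \text{ then every word in } M_{v_1}^*\cdots M_{v_r}^* \text{ is } r|\Sch|\text{-bounded.}
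\end{equation}
The \emph{condensation} $\Sch^\circ$ is obtained by contracting each component of $\Sch$ to one type, whose mode is the union of the modes in that component. A trace that is $k$-bounded for $\Sch$ is $|\Sch|$-bounded for $\Sch^\circ$. Conversely, by~\eqref{eq:pad}, a trace of length $\ell\geq1$ that is bounded for $\Sch^\circ$ is $\ell|\Sch|$-bounded for $\Sch$.

\subsection{Decision Problems}

The scheme $\Sch$, and with it $N$, is fixed. Constants in the $O$-notation may depend on it. The bound $k\ge1$ is always written in unary. The reachability problem $\REACH(\Sch)$ is:
\begin{description}
\item[input:] a system $P$ with $N$ stacks, global states $g_0$ and $g_f$, and a bound $k$.
\item[question:] does some $k$-bounded run from $g_0$ reach $g_f$?
\end{description}
The model-checking problem $\MC(\Sch)$ is:
\begin{description}
\item[input:] a system $P$ with $N$ stacks, a global state $g_0$, a \mcaret\ formula $\phi$, and a bound $k$.
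\item[question:] does some infinite $k$-bounded run from $g_0$ satisfy $\phi$?
\end{description}
\mcaret\ extends LTL over global states with operators that follow the calls and returns of each stack. We need only the following property of it.

\begin{proposition}[\cite{BD12}, see also~\cite{LN12}]\label{prop:product}
From $P$, $g_0$ and $\phi$ one can construct a system $\widehat P$ with $N$ stacks, a set of initial states and polynomially many B\"uchi sets, as follows. The infinite runs of $\widehat P$ that visit every B\"uchi set infinitely often have the same traces as the runs of $P$ from $g_0$ that satisfy $\phi$. States and stack letters of $\widehat P$ have polynomial length. Its transitions, initial states and B\"uchi sets can be recognized in polynomial time.
\end{proposition}

Our upper bounds hold for every logic with this property, and our lower bounds hold for LTL.

\section{A Classification of Phase Schemes}

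\subsection{The Flow Graph}

A \emph{chain} of $\Sch$ is a maximal set of pairwise $\preceq$-comparable types. The types used by one run lie in one chain.

\begin{definition}
The \emph{flow graph} of a chain $C$ has as vertices the \emph{ports} $(v,x)$ with $v\in C$ and $x\in M_v$. It has an arc $(v,x)\to(v',y)$ when
\begin{itemize}
\item $\bar x$ and $y$ belong to $M_{v'}$ and act on different stacks, and
\item $v\preceq v'$ if $x$ is a push, and $v'\preceq v$ if $x$ is a pop.
\end{itemize}
The flow graph of $\Sch$ is the disjoint union of the flow graphs of its chains.
\end{definition}

An arc says that operations $x$ in a phase of type $v$ can be matched in a phase of type $v'$, where their partners can be interleaved with operations $y$. We use three features of this graph.
\begin{itemize}
\item The scheme is \emph{wild} if some component contains both a push port and a pop port. Otherwise it is \emph{tame}.
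\item A port is \emph{branching} if its own component contains two distinct successors $(v',y)$ and $(v',z)$ of it with the same type $v'$.
\item A port $(v,y)$ is a \emph{source} if $M_v$ contains $i^+$ and $i^-$ for some stack $i$ other than that of $y$.
\end{itemize}
A mode is \emph{recursive} if it contains both operations of some stack.

\begin{theorem}\label{thm:main}
Let $\Sch$ be a fixed phase scheme, and let $k$ be given in unary. The complexity of $\REACH(\Sch)$ and $\MC(\Sch)$ is given by the first line that applies in the following table. Lines 2--5 refer to the flow graph.
\begin{center}\upshape\small
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l}
\hline
& condition & $\REACH(\Sch)$ & $\MC(\Sch)$\\
\hline
1 & $\Sch$ is wild & undecidable & undecidable\\
2 & a source reaches a branching port & \dexptime-c. & \dexptime-c.\\
3 & there is a branching port & \expspace-c. & \expspace-c.\\
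4 & a source reaches a cycle & \exptime-c. & \exptime-c.\\
5 & there is a cycle & \pspace-c. & $(*)$\\
6 & $\Sch^\circ$ is wild & \np-c. & $(*)$\\
7 & otherwise & in \ptime & $(*)$\\
\hline
\end{tabular}
\end{center}
Here ``c.'' means complete, and $(*)$ means \exptime-complete if some mode is recursive and \pspace-complete otherwise. In line~1, undecidability holds for a fixed $k$.
\end{theorem}

The proof occupies Sections~\ref{sec:dec} and~\ref{sec:complexity}.

\subsection{Some Instances}

A set of modes defines a scheme by taking the complete graph on it, so that phases may come in any order. In the next statement, $i$ and $j$ range over distinct stacks.

\begin{corollary}\label{cor:examples}
With $N$ fixed and $k$ in unary, the problems are complete for the following classes.
\begin{center}\upshape\small
\begin{tabular}{c@{\quad}l@{\quad}l@{\quad}l@{\quad}l}
\hline
& modes & stacks & $\REACH$ & $\MC$\\
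\hline
(a) & $\{i^+,i^-\}$ & $N\ge2$ & \np & \exptime\\
(b) & $\{i^-,j^+\}$ & $N\ge2$ & \pspace & \pspace\\
(c) & $\{i^+,i^-,j^+\}$ & $N\ge2$ & \exptime & \exptime\\
(d) & $\{i^-\}\cup\{l^+ : l\ne i\}$ & $N\ge3$ & \expspace & \expspace\\
(e) & $\{i^-\}\cup\{l^+ : l\in[N]\}$ & $N\ge3$ & \dexptime & \dexptime\\
\hline
\end{tabular}
\end{center}
Both problems are also \exptime-complete for the following modes on four stacks:
\[
\{3^+,3^-,4^-,1^+,2^+\},\ \ \{4^+,4^-,3^-,1^+,2^+\},\ \ \{1^-,1^+,2^+\},\ \ \{2^-,1^+,2^+\}.
\]
\end{corollary}

\begin{proof}
In a complete scheme the successors of $(v,x)$ do not depend on $v$, so we can read walks on operations alone. In (a)--(e) no mode has two pops. Hence no arc leads from a push to a pop, and the schemes are tame. In (a) there is no arc, and the condensation has the closed walk $1^+\to2^-\to1^+$. In (b)--(e) there are arcs $i^+\to j^+$ for all $i\ne j$. In a tame scheme, branching requires a mode and a component that each involve three stacks. It occurs in (d) and (e) only. Sources exist in (c) and (e) only, and there they include the pushes.

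For the last scheme, give rank $2$ to $1^+$ and $2^+$, rank $1$ to $3^-$ and $4^-$, and opposite ranks to opposite operations. Two operations on different stacks in one mode have ranks of nonnegative sum, so rank never decreases along an arc. Each component therefore involves only one sign and at most two stacks. The scheme is tame and has no branching port, and the source $2^+$ lies on the cycle $1^+\to2^+\to1^+$. \qed
\end{proof}

Rows (a) and (e) are the known results for contexts and phases. Row (c) relaxes contexts, and for $N=2$ it is phase-boundedness. In the last scheme, the traces
\[
(3^+)^n(4^+)^n(3^-4^-1^+2^+)^n(1^-)^n(2^-)^n
\]
are all $4$-bounded. They need unboundedly many phases in the sense of~\cite{LMP07}, and so do their time reversals.

\section{From Tame Schemes to Narrow Decompositions}\label{sec:dec}

\subsection{Knots}

We first restate wildness in terms of traces. A \emph{plan} is a nonempty sequence of \emph{nodes} $(v_1,B_1),\dots,(v_r,B_r)$ such that
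\begin{itemize}
\item $v_1\preceq\dots\preceq v_r$,
\item $B_t\subseteq M_{v_t}$ consists of one operation or of two operations on different stacks,
\item listing the operations of $B_1,\dots,B_r$ in this order gives a balanced word.
\end{itemize}
The \emph{graph} of a plan is the multigraph on its nodes with one edge for each matched pair of this word. Each connected part of the graph is again a plan. A \emph{knot} is a plan in which every $B_t$ has two elements, so its graph is a union of cycles.

\begin{lemma}\label{lem:knot}
A scheme is wild iff it has a knot.
\end{lemma}

\begin{proof}
Given a knot, go around one cycle of its graph, and record the port $(v_t,x)$ when leaving node $t$ by the edge of its operation $x$. This is a closed walk of the flow graph. It contains a push and a pop, because the cycle moves both forward and backward in the plan.

Conversely, let $(v_t,x_t)$, for $t\in\mathbb{Z}/r\mathbb{Z}$, be a closed walk with both signs. Create the nodes $(v_t,\{\bar x_{t-1},x_t\})$. Draw an arrow from node $t$ to node $t+1$ if $x_t$ is a push, and in the other direction if it is a pop. As both directions occur, the arrows are acyclic. No arrow decreases the type. List the nodes in topological order, and then sort the list stably by the total preorder $\preceq$ of the chain. All arrows still point forward. They pair each push with a later pop of the same stack, so the list is a knot. \qed
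\end{proof}

In particular, a mode of a tame scheme contains both operations of at most one stack. Otherwise $\{i^+,j^+\},\{i^-,j^-\}$ would form a knot.

\subsection{Decompositions}

Let $u$ be a nonempty balanced word. A \emph{fragment} is a nonempty set of positions closed under $\mu$. Its \emph{width} is the number of its maximal intervals. A \emph{decomposition} of a fragment $Y$ is an ordered tree of fragments with root $Y$. Its leaves are matched pairs, and every other node is the disjoint union of its at most three children. The width of a decomposition is the largest width of a node. A decomposition of $u$ is one of the set of all its positions.

For space bounds we need a finer measure. A decomposition has \emph{profile} $(W,w,h)$ if it has width at most $W$ and some of its nodes are designated \emph{light}, in such a way that
\begin{itemize}
\item leaves are light, children of light nodes are light, and light nodes have width at most $w$;
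\item the nodes on any one branch have, in total, at most $h$ right siblings that are not light.
\end{itemize}

\begin{proposition}\label{prop:dec}
Let $\Sch$ be tame, and let $u$ be a nonempty balanced $k$-bounded word. Then $u$ has a decomposition of profile $(W,w,O(k))$ with the following properties.
\begin{description}
\item[(I)] $W=2^{O(k)}$. If there is no branching port, then $W=k^{O(1)}$.
\item[(II)] If no source reaches a branching port, then $w=k^{O(1)}$. If no source reaches a cycle, then $w=O(1)$. If no mode is recursive, then only leaves are light.
\end{description}
Moreover:
\begin{description}
\item[(III)] If the flow graph is acyclic, then the positions of $u$ can be partitioned into $O(k)$ fragments, each having a decomposition of width $O(1)$.
\end{description}
\end{proposition}

Here $k^{O(1)}$ stands for a polynomial in $k$. The remainder of this section proves the proposition.

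\paragraph{Notation.}
Fix a factorization of $u$ into at most $k$ phases, together with their types and a chain containing them. A matched pair is \emph{local} if it lies within one phase. By tameness, all local pairs of a phase use the same stack, so local pairs never cross.

Group the other pairs into \emph{links}, according to their stack, the phase of the push and the phase of the pop. The links of one stack are non-crossing chords on at most $k$ points. Hence the number $\lambda$ of links is at most $2Nk$.

A link has two \emph{ends}: its set of push positions and its set of pop positions. For an end $e$, let $\bar e$ be the other end of its link, and let $\op(e)$ be its operation. The \emph{port} of $e$ is $(v,\op(e))$, where $v$ is the type of its phase. The map $\mu$ sends $e$ onto $\bar e$ and reverses the order. The \emph{span} of $e$ is the interval from its first to its last position. Two distinct ends \emph{overlap} if their spans intersect. An end is \emph{covered} if one of its positions lies between the two positions of a local pair.

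Overlapping ends lie in the same phase and use different stacks. Indeed, within a phase the non-local pops of a stack precede its non-local pushes, and along either family the phase of the partner is monotone. Likewise, a local pair can cover only ends on other stacks. Hence the port of a covered end is a source.

\paragraph{Proof strategy.}
We declare one end of each link to be an input, so that input ends neither overlap each other nor are covered. We cut $u$ at the input positions and attach each resulting piece to the partner of its first position. This gives a forest. Finally we count the boundaries of its subtrees, by tracing each boundary back along links.

\paragraph{\textbf{Step 1}: Orienting the links.}
Let $H$ be the directed graph on ends with the following arcs:
\begin{itemize}
\item $e\to f$ whenever $\bar e$ overlaps $f$ (an \emph{overlap arc});
\item $\bar e\to e$ whenever $e$ is covered (a \emph{turning arc}).
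\end{itemize}
Replacing ends by their ports maps overlap arcs to arcs of the flow graph.

\begin{lemma}\label{lem:acyclic}
$H$ is acyclic.
\end{lemma}

\begin{proof}
We turn a cycle of $H$ into a knot. For each overlap arc $e\to f$ on the cycle, choose a position in the spans of both $\bar e$ and $f$, and place the set $\{\op(\bar e),\op(f)\}$ there. For each turning arc $\bar e\to e$, choose a position of $e$ inside a local pair, say on stack $i$. Place there the two sets $\{\op(e),i^+\}$ and $\{\op(e),i^-\}$, in this order. List all these sets by position, and give each the type of its phase.

Each end $e$ on the cycle accounts for one copy of $\op(e)$ in the phase of $e$, supplied by the arc entering $e$. It also accounts for one copy of $\op(\bar e)$ in the phase of $\bar e$, supplied by the arc leaving $e$. Of these two copies, the push is in the earlier phase. The remaining operations are the pairs $i^+,i^-$ of the turning arcs. So the list is balanced and is a knot, which contradicts Lemma~\ref{lem:knot}. \qed
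\end{proof}

Fix a topological order $<$ of $H$. Call $e$ an \emph{output} end if $\bar e<e$, and an \emph{input} end otherwise. We use the same words for their positions.

\begin{lemma}\label{lem:inputs}
No input end is covered, and no two input ends overlap.
\end{lemma}

\begin{proof}
A covered end $e$ has an arc $\bar e\to e$, so it is an output end. If input ends $e$ and $f$ overlapped, the arcs $\bar e\to f$ and $\bar f\to e$ would give $e<\bar e<f<\bar f<e$. \qed
\end{proof}

\paragraph{\textbf{Step 2}: Building the forest.}
A \emph{gap} is a place between two consecutive positions or at an extremity of $u$. A gap is \emph{fixed} if it borders a phase or the span of an input end. A position next to a fixed gap is \emph{special}. There are $O(k)$ fixed gaps and special positions.

Cut $u$ at every fixed gap and just before every input position, and call the pieces \emph{cells}. A gap inside a cell is \emph{inner}. By Lemma~\ref{lem:inputs}, each local pair lies within one cell. By the same lemma, the span of an input end $\bar e$ is cut into one cell for each position $a$ of $\bar e$. This cell starts at $a$ and stops just before the next position of $\bar e$; if there is none, the cell is $\{a\}$. We say that it \emph{hangs from} the output position $\mu(a)\in e$. Since it lies in the span of $\bar e$,
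\begin{equation}\label{eq:hang}
\begin{array}{l}
\text{if a cell hanging from a position of } e \text{ meets an output end } f,\\
\text{then } e\to f \text{ is an overlap arc.}
\end{array}
\end{equation}
The other cells are \emph{root cells}. They contain no input position and start at fixed gaps, so there are $O(k)$ of them. By~\eqref{eq:hang} and Lemma~\ref{lem:acyclic}, hanging arranges the cells into a forest whose roots are the root cells.

A \emph{segment} is an interval within a cell that contains no input position and contains both positions of every local pair it meets. Let $Z$ be a nonempty segment with first position $b$. Its \emph{pair} is $\{b,\mu(b)\}$. Its \emph{body} and its \emph{rest} are the following segments.
\begin{itemize}
\item If $b$ is an output position, the body is the cell hanging from $b$, without $\mu(b)$. The rest is $Z\setminus\{b\}$.
\item Otherwise $b$ is a local push. The body is the interval strictly between $b$ and $\mu(b)$. The rest is the part of $Z$ after $\mu(b)$.
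\end{itemize}
Start from the root cells and repeatedly take nonempty bodies and rests. This gives a binary forest $F$ of segments, in which every matched pair is the pair of exactly one node. Let $\down Z$ be the union of the pairs in the subtree of $Z$. It consists of $Z$ and some other cells, each taken in full.

We obtain a decomposition of $\down Z$ by taking as children the pair of $Z$, then the fragment of its body, then the fragment of its rest, omitting empty ones. To decompose $u$, we split off the fragments of the root cells one at a time, each as a left child.

\paragraph{\textbf{Step 3}: Counting boundaries.}
A gap is a \emph{boundary} of a set $Y$ if exactly one position next to it belongs to $Y$. The width of a fragment is half the number of its boundaries.

\begin{lemma}\label{lem:count}
Let $Y$ be a fragment with $c$ inner and $d$ fixed boundaries. Let $R$ be the set of ports of the output ends that meet $Y$. Then $Y$ has at most $(2c+d)\,T$ boundaries, where
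\begin{itemize}
\item $T=2^{O(k)}$ in all cases,
\item $T=k^{O(1)}$ if no port of $R$ is branching,
\item $T=O(1)$ if no port of $R$ lies on a cycle.
\end{itemize}
\end{lemma}

\begin{proof}
We arrange the boundaries into a forest. Its roots are the boundaries that are inner, fixed, or at the right end of a cell containing an inner boundary. There are at most $2c+d$ of them.

Let $g$ be any other boundary. It lies just before a position $a'$ of some input end $\bar e$, and $a'$ is not the first position of $\bar e$. Let $a$ be the preceding position of $\bar e$. The cell of $a$ ends at $g$ and contains no inner boundary. Hence exactly one of $a$ and $a'$ is in $Y$. The same then holds for $\mu(a')$ and $\mu(a)$, which are consecutive positions of $e$. So some boundary $g'$ lies between these two positions. Choose one as the parent of $g$, and label $g$ by $e$. Note that $e$ is an output end that meets $Y$, that $g'$ is inside the span of $e$, and that $g$ is inside the span of $\bar e$.

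A boundary is determined by its parent and its label, since the parent lies between only one pair of consecutive positions of the label. The labels of the children of a boundary are therefore distinct. They also overlap pairwise, so they lie in one phase and use different stacks. In particular, a boundary has at most $N$ children.

If a boundary labelled $e$ has a child labelled $f$, then it is inside the spans of both $\bar e$ and $f$, and so $e\to f$ is an overlap arc. By Lemma~\ref{lem:acyclic}, the parent relation is indeed a forest, and a branch carries at most $\lambda$ labels. The ports of these labels form a walk of the flow graph inside $R$.

It remains to bound the size of one tree. It is always at most $(N+1)^\lambda=2^{O(k)}$. If no port of $R$ is on a cycle, the depth is at most the number of ports, and the size is constant.

Suppose that no port of $R$ is branching. Then a labelled boundary has at most one child whose port is in the same component as its own. Let $s_j$ be the largest size of a subtree with a labelled root in which each branch meets at most $j$ components. The boundaries that stay in the component of the root form a path, so $s_j\le\lambda(1+Ns_{j-1})$, with $s_0=0$. The number of components is constant, so the size is polynomial in $k$. \qed
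\end{proof}

\paragraph{\textbf{Step 4}: Proof of Proposition~\ref{prop:dec}.}
A set $\down Z$ has at most two inner boundaries, namely the extremities of $Z$. A union of fragments of root cells has none. There are $O(k)$ fixed gaps, so Lemma~\ref{lem:count} gives~(I).

Call a node $Z$ of $F$ \emph{deep} if it is the body of a segment whose pair is local, or a descendant of such a body. The light nodes are the leaves and the sets $\down Z$ such that $Z$ is deep and $\down Z$ contains no special position. This family is closed under taking children.

Let $\down Z$ be such a set. It has no fixed boundary. Output ends that meet the body of a local pair are covered, so their ports are sources. By~\eqref{eq:hang}, the port of every output end that meets $\down Z$ is reachable from a source. Lemma~\ref{lem:count}, with $c\le2$ and $d=0$, gives the first two claims of~(II). If no mode is recursive, there are no local pairs and no deep nodes, which gives the third.

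Next we count the non-light right siblings along a branch. At most one arises when a root cell is split off, and at most two are siblings of the final leaf. Each of the others is the fragment of the rest of a segment $Z$ at which the branch enters the body. Among these segments $Z$, at most $\lambda+1$ are not deep: at most $\lambda$ start with an output position, by~\eqref{eq:hang}, and at most one has a local pair. If $Z$ is deep, then so is its rest, whose fragment is therefore light or contains a special position. These fragments are disjoint, so $O(k)$ of them are not light. The profile is as claimed.

For~(III), suppose that the flow graph is acyclic. Mark the nodes of $F$ whose pair contains a special position, and then the least common ancestors of marked nodes. This marks $O(k)$ nodes. Deleting them leaves $O(k)$ connected pieces, and at most one marked node is attached directly below each piece.

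For a node $Z$ of a piece, let $Y_Z$ be the union of the pairs of its descendants in that piece, including its own. Then $Y_Z$ is either $\down Z$ or $\down Z\setminus\down{Z'}$, where $Z'$ is the marked node below the piece. It has at most four inner boundaries and no special position. By Lemma~\ref{lem:count} its width is $O(1)$. It is also the disjoint union of the pair of $Z$ and at most two sets of the same form. So each piece has a decomposition of constant width. The pieces and the pairs of the marked nodes form the required partition. \qed

\section{Complexity Analysis}\label{sec:complexity}

\subsection{From Model-Checking to Closed Runs}

\begin{lemma}\label{lem:normal}
Let $\Sch$ be tame. From an instance of $\REACH(\Sch)$ or $\MC(\Sch)$ with bound $k$, one can construct a plain system $P'$ with states $q_0$ and $q_f$ such that
\begin{description}
\item[(I)] every run of $P'$ from $q_0$ is $k$-bounded;
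\item[(II)] the instance is positive iff $P'$ has a closed run from $q_0$ to $q_f$.
\end{description}
For reachability the construction takes polynomial time. For model-checking, the states and letters of $P'$ have polynomial length, and its transitions can be recognized in polynomial time.
\end{lemma}

\begin{proof}
For model-checking, begin with the system $\widehat P$ of Proposition~\ref{prop:product}. We make three changes.

First, keep the $N$ top letters in the global state. A push saves the old top letter on the stack, using a copy of $\bot$ if necessary, and a pop restores it. The system becomes plain and keeps its traces.

Second, keep the current type and a phase counter in the state, and enable only the operations of the current mode. This leaves exactly the $k$-bounded runs.

Third, allow the system to skip a push, by performing an internal step in its place, whenever the stack concerned is empty. Emptiness is tracked in the state by tagging the lowest letter. Every new run comes from an old run in which the skipped letters are pushed and never popped. Conversely, in an old run we may skip exactly the pushes that are never popped, because the letters below such a push are never popped either. So it suffices to consider runs in which every push is popped. Deleting operations preserves $k$-boundedness. After adding single initial and final states, this settles reachability.

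Now consider an infinite run in which every push is popped. If a stack is used infinitely often, both of its operations belong to the mode of the last phase. By tameness there is at most one such stack. It is empty infinitely often, and all other stacks are eventually always empty. Hence an accepting run exists iff, for some state $q$, there are a closed run from an initial state to $q$ and a closed run of positive length from $q$ to $q$ that visits every B\"uchi set. The system $P'$ simulates these two runs in succession. It checks that the stacks are empty in between, and remembers $q$ and the B\"uchi sets visited. \qed
\end{proof}

A closed run with empty trace is found by graph reachability. For the other runs, we absorb internal transitions into adjacent pushes and pops. Both tasks take polynomial time for reachability and polynomial space for model-checking. So we assume below that $P'$ has no internal transitions and that the run sought is nonempty.

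\subsection{Upper Bounds}

Let $Q$ be the set of states of $P'$. A \emph{split run} of width $m$ is a sequence $(\pi_1,\dots,\pi_m)$ of nonempty paths in the graph of $P'$, whose concatenated trace is balanced and whose matched transitions carry the same letter. Its \emph{summary} records
\begin{itemize}
\item the first and last state of each $\pi_j$, and
\item the triples $(i,j,j')$ with $j<j'$ such that a push on stack $i$ in $\pi_j$ is matched in $\pi_{j'}$.
\end{itemize}
A summary of width $m$ takes $O(m\log|Q|+m^2)$ bits. An \emph{axiom} is the summary of a split run with just two transitions. The \emph{goal} is the summary of width one with states $q_0$ and $q_f$.

To \emph{combine} several split runs, interleave their lists of paths so that no two triples of the same stack cross. Then concatenate some neighbouring paths whose adjacent states agree. The union of the matchings has no crossing on any stack, so the result is a split run. Both the legality of a combination and the resulting summary are determined, in polynomial time, by the given summaries and the choices made.

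Consequently, if the goal is derivable from axioms by combination, then a closed run from $q_0$ to $q_f$ exists. Conversely, the maximal intervals of a fragment of such a run form a split run, and a disjoint union of fragments is a combination. A decomposition of the run thus yields a derivation of the goal with the same shape and the same widths.

Let $\mathit{Tab}(m)$ be the set of summaries derivable by combining at most three at a time, using only summaries of width at most $m$. By saturation, it can be computed in time
\begin{equation}\label{eq:tab}
|P'|^{O(m)}\cdot2^{O(m^2)}.
\end{equation}
We now prove the upper bounds of Theorem~\ref{thm:main}. Recall that $|P'|$ is polynomial for reachability and exponential for model-checking.

\paragraph{Deterministic time.}
By Proposition~\ref{prop:dec}(I), it suffices to look for the goal in $\mathit{Tab}(W)$. By~\eqref{eq:tab}, both problems are in \dexptime\ for every tame scheme, and in \exptime\ in lines 4--7. In line~7, the scheme $\Sch^\circ$ is tame, and all runs of $P'$ from $q_0$ are $|\Sch|$-bounded for it. Proposition~\ref{prop:dec}, applied to $\Sch^\circ$ and this constant bound, gives a constant $W$. So reachability is in \ptime.

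\paragraph{Nondeterministic time.}
In line~6 the flow graph is acyclic, and we use Proposition~\ref{prop:dec}(III). Compute $\mathit{Tab}(m)$ for a suitable constant $m$. Guess $O(k)$ of its entries and one combination of them that yields the goal. So reachability is in \np.

\paragraph{Space.}
Let $(W,w,h)$ be the profile from Proposition~\ref{prop:dec}. Compute $\mathit{Tab}(w)$, and keep a list of summaries that remain to be justified, initially the goal. Entries of the table are removed as soon as they appear. At each step, replace the first entry by at most three guessed summaries of width at most $W$ that combine to it. Reject if the list exceeds $h+1$ entries after the removals, and accept if it becomes empty.

An accepting computation gives a derivation of the goal. Conversely, given a closed run, the procedure can traverse its decomposition depth-first. Summaries of light nodes are in the table. So the list holds only the current node and non-light right siblings of nodes on its branch.

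In line~3, $W$ is exponential and $w$ is polynomial. The table and the list take exponential space for both problems. In line~5, $W$ is polynomial and $w$ is constant, so they take polynomial space for reachability. Finally, consider model-checking in lines 5--7 when no mode is recursive. Only leaves are light, so we replace the table by a test for axioms, which takes polynomial space. As $W$ and $\log|Q|$ are polynomial, so is the size of the list. Savitch's theorem gives the \expspace\ and \pspace\ bounds.

\subsection{Lower Bounds}

We prove hardness for the existence of a closed $k$-bounded run between two given states of a plain system. This problem reduces to $\REACH(\Sch)$ by testing for $\bot$ on each stack with internal steps at the end. In turn, $\REACH(\Sch)$ reduces to $\MC(\Sch)$ by adding an internal loop at $g_f$ and asking that $g_f$ be eventually reached.

\paragraph{Executing a plan.}
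Take a plan, and give each node a nondeterministic finite automaton with one tape for each of its operations. The tapes are read at independent speeds. We build a plain system that executes the nodes in order. A node first pushes a separator $\$$ for each of its push operations. It then simulates its automaton, where reading a letter on the tape of $i^+$ or $i^-$ means pushing or popping that letter on stack $i$. After acceptance, it pops $\$$ for each of its pop operations.

The edges of the plan follow the last-in first-out matching. Hence a node pops exactly the word that was pushed at the other end of the corresponding edge. So a closed run through all the nodes exists iff each edge can be given a word such that all the automata accept. Here the pushing node sees the word, and the popping node sees its mirror image. By~\eqref{eq:pad}, all runs are $r|\Sch|$-bounded, where $r$ is the number of nodes.

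\begin{lemma}
If $\Sch$ is wild, then $\REACH(\Sch)$ is undecidable for some fixed $k$. If $\Sch^\circ$ is wild, then $\REACH(\Sch)$ is \np-hard.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:knot}, a wild scheme has a knot whose graph is a single cycle, say of length $r$. Let every node but one check that it sees the same word on both tapes. The remaining node then sees an arbitrary pair of the form $(s,s)$ if $r$ is even, and of the form $(s,s^R)$ if $r$ is odd.

Let morphisms $f$ and $g$ form an instance of Post's correspondence problem. For even $r$, let the remaining node accept the pairs $(f(z),g(z))$ with $z$ nonempty. For odd $r$, let it accept the pairs $(y\#f(z),\,y\#g(z))$ with $z$ nonempty, where $\#$ is a new letter that does not occur in $y$. The second word of such a pair is the mirror image of the first iff $y=f(z)^R$ and $f(z)=g(z)$. In both cases, a closed run exists iff the instance has a solution.

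If $\Sch^\circ$ is wild, use a knot of $\Sch^\circ$, and let the automaton also check $|z|\le b$ for a given unary $b$. This bounded correspondence problem is \np-hard~\cite[Problem SR11]{GJ79}. Closed runs through all the nodes now have at most $\ell$ operations, for a polynomial $\ell$. So they are $\ell|\Sch|$-bounded for $\Sch$. \qed
\end{proof}

From now on $\Sch$ is tame. In a walk of the flow graph, the order of the types may prevent the intended pushes and pops from being matched with each other. Tameness shows that this does no harm.

\begin{lemma}\label{lem:path}
Let $(v_0,x_0)\to\dots\to(v_r,x_r)$, with $r\ge1$, be a walk of the flow graph. The nodes
\[
(v_0,\{x_0\}),\qquad (v_t,\{\bar x_{t-1},x_t\})\ \text{ for } 0<t<r,\qquad (v_r,\{\bar x_{r-1}\})
\]
can be ordered, in polynomial time, into a plan whose graph is a single path from node $0$ to node $r$ through all the nodes.
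\end{lemma}

\begin{proof}
Draw arrows and sort the nodes as in the proof of Lemma~\ref{lem:knot}. The arrows form an oriented path, so they are acyclic and the result is a plan. Its matching may differ from the arrows. However, nodes $0$ and $r$ have degree one and all the others have degree two. The graph is therefore a path from $0$ to $r$ together with some cycles. A cycle would be a knot, so there is none. \qed
\end{proof}

Let all nodes of degree two check equality. Then every node sees the word $s$ seen by node $0$, or $s^R$, according to the parity of its distance from node $0$. Each node can in addition check that $s$ belongs to a given regular language, using the reversed automaton if needed.

If $(v_0,x_0)$ is a source, node $0$ can also check that $s$ is accepted by a given pushdown automaton. It uses the stack $i$ from the definition of a source as its work stack, above a marker of its own, and restores this stack before it ends.

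\begin{lemma}
If the flow graph has a cycle, then $\REACH(\Sch)$ is \pspace-hard. If a source reaches a cycle, then it is \exptime-hard.
\end{lemma}

\begin{proof}
There are walks of every length $n$, and in the second case they can start at a source. With $O(n)$ phases we can thus test whether $n$ finite automata accept a common word, which is \pspace-hard~\cite{Kozen77}. In the second case we can add a pushdown automaton to the intersection, which makes the test \exptime-hard (see~\cite[proof of Proposition~2.4]{HLMS12}). \qed
\end{proof}

For lines 2 and 3 we use the following \emph{column problem}.
\begin{description}
\item[input:] a number $n$ in unary, an alphabet in which some letters are \emph{marked}, a binary relation $E$ on letters, and an automaton $\mathcal{A}$ whose words all start with a marked letter.
\item[question:] does $\mathcal{A}$ accept a word $a_1\cdots a_\ell$ such that $a_t$ is marked exactly when $t\equiv1\pmod{2^n}$, and $(a_t,a_{t+2^n})\in E$ whenever $t+2^n\le\ell$?
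\end{description}

\begin{lemma}\label{lem:column}
The column problem is \expspace-hard for finite automata and \dexptime-hard for pushdown automata.
\end{lemma}

\begin{proof}
Alternating exponential space equals \dexptime~\cite{CKS81}. Take an alternating machine with binary branching that uses $2^n$ cells on a given input. Write configurations as words in the usual way. A \emph{row} is a nonempty word over triples of symbols, read as three words $(c,c_0,c_1)$ of equal length. It is \emph{final} if $c$ is an accepting configuration. It is a \emph{step} if $c$ is universal with successors $c_0$ and $c_1$, or existential with a successor $c_0=c_1$. Both properties are regular.

For a row $B$, let $\widetilde B$ be its mirror image, written in a disjoint copy of the alphabet. Consider the rules
\[
X\to B\,\widetilde B\quad(B\text{ final}),\qquad X\to B\,X\,X\,\widetilde B\quad(B\text{ a step}).
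\]
In the first row, require $c$ to be the initial configuration, padded with any number of blanks. Mark the first letter of each $B$ and of each $\widetilde B$, and append a new marked letter at the end. A pushdown automaton $\mathcal{A}$ of polynomial size accepts these words. The condition on marks says that all rows have length $2^n$.

Two neighbouring rows are both unmirrored exactly when they belong to a node of the derivation tree and its left child. They are both mirrored exactly when they belong to a right child and its parent. Let $E$ impose two constraints on a pair $((a,a_0,a_1),(b,b_0,b_1))$, and no others: $b=a_0$ if both letters are unmirrored, and $a=b_1$ if both are mirrored. These say that the children of a step $(c,c_0,c_1)$ have configurations $c_0$ and $c_1$. So the instance is positive iff there is an accepting computation tree.

For a deterministic machine, use the rules $X\to B$ ($B$ final) and $X\to BX$ ($B$ a step). A finite automaton then suffices. \qed
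\end{proof}

\begin{lemma}
If there is a branching port, then $\REACH(\Sch)$ is \expspace-hard. If a source reaches a branching port, then it is \dexptime-hard.
\end{lemma}

\begin{proof}
Reversing the arcs of $\Sch$ and exchanging pushes with pops gives an isomorphic flow graph, with the same sources and branching ports. It also preserves the closed-run problem, by reversing the system. So we may assume that the branching port is $(v,i^+)$. By tameness, its component $K$ contains only push ports, and hence all types occurring in $K$ are $\preceq$-equivalent. The port has successors $(v',j^+)$ and $(v',l^+)$ in $K$, where $i$, $j$ and $l$ are distinct and $\{i^-,j^+,l^+\}\subseteq M_{v'}$.

We reduce from the column problem. Apply Lemma~\ref{lem:path} to a fixed walk that ends with the arc $(v,i^+)\to(v',j^+)$. If $\mathcal{A}$ is a pushdown automaton, start the walk at a source. Node $0$ checks that it sees a word $\langle s\rangle$, where $s$ is accepted by $\mathcal{A}$ and the brackets are new letters. Node $r$ has the single operation $i^-$. We replace it by a routine with $O(n)$ phases, whose types occur in $K$. The routine removes the word from stack $i$, checks the column conditions, and otherwise leaves the stacks as it found them.

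A \emph{block} is a word $\langle y\rangle$ or its mirror image; in both cases it \emph{represents} $y$. The brackets reveal the direction. The routine keeps a list of blocks on stack $i$, above the topmost $\$$. Initially there is one block, which represents $s$. A \emph{round} has two parts.
\begin{enumerate}
\item In one phase of type $v'$, push $\$$ on stacks $j$ and $l$, and pop the list and its separator from stack $i$. Copy each bracket to both $j$ and $l$. Send the letters of each block alternately to $j$ and to $l$.
\item Along an arc of $K$, one phase can move the topmost word, with its separator, from one stack to the next, mirroring it. Follow a path in $K$ from $(v',j^+)$ to $(v,i^+)$ to bring the first list back to stack $i$. Then do the same from $(v',l^+)$ with the second list. In the very last move, do not push the separator, so that the two lists become one.
\end{enumerate}
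A block that represents $y$, in either direction, is replaced by two blocks that represent the letters of $y$ at odd and at even positions. After $n$ rounds, the blocks represent the $2^n$ words $a_ta_{t+2^n}a_{t+2\cdot2^n}\cdots$ with $1\le t\le2^n$, where $s=a_1\cdots a_\ell$. Some of these words may be empty.

A last phase pops the list. It checks $E$ on consecutive letters of each block, in the direction given by the brackets. It also checks that exactly one block contains a marked letter, and that all letters of this block are marked. Since $a_1$ is marked, these are the column conditions. The system has polynomial size, and its runs are $O(n)$-bounded by~\eqref{eq:pad}. Lemma~\ref{lem:column} concludes the proof. \qed
\end{proof}

It remains to prove hardness in the entries $(*)$. LTL model-checking is \pspace-hard for finite-state systems~\cite{SC85}, which need only internal steps. It is \exptime-hard for pushdown systems~\cite{BEM97}, whose runs fit in one phase with a recursive mode. This completes the proof of Theorem~\ref{thm:main}.

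\section{Conclusion}

We have determined the complexity of reachability and of \mcaret\ model-checking for every fixed phase scheme, with the bound given in unary. Undecidability comes from closed walks of the flow graph that go both ways in time. For the other schemes, cycles make reachability \pspace-hard, and branching inside a component raises this by one exponential. At each of these two levels, access from a recursive phase turns a space class into the corresponding alternating space class.

Our analysis fixes the scheme, and we have not tried to optimize the degree of the polynomials in Proposition~\ref{prop:dec}. It would be useful to know how this degree depends on the flow graph. Another open direction is to allow modes that depend on which stacks are empty, which would bring ordered multi-pushdown systems into the same framework.

\end{document}
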